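# Optimal Estimation of Risk Aversion in First-Price Auctions: How Many Covariates Are Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast risk preferences can be learned from $L$ first-price auctions with independent private values, exogenous variation in the number of bidders, and $D$ continuous covariates. The parameter is $\lambda^{-1}$, where $\lambda=U/U'$ and $U$ is the bidders' utility function. The loss is the sup-norm on a compact interval inside the identification region. I assume that $\lambda^{-1}$, the conditional quantile function of values, and the covariate density have $S+1\ge2$ derivatives with a known, sufficiently large bound, and satisfy the usual positivity conditions. Let $D_1=5$ and $D_S=4S+2$ for $S\ge2$. I show that the minimax rate is the one-dimensional rate $(\log L/L)^{(S+1)/(2S+3)}$ if and only if $D\le D_S$. For larger $D$, my estimator attains $(\log L/L)^{(3S+1)/(2S+D+3)}$, and this exponent is optimal when $S=1$.

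**JEL Classification:** C14, D44.

**Keywords:** First-price auction, risk aversion, minimax rate, curse of dimensionality, higher-order bias correction.

## 1 Introduction

Bids in a first-price auction reflect both what the object is worth and how much the bidder dislikes losing it. Guerre, Perrigne, and Vuong (2009) showed that exogenous variation in the number of bidders separates these two forces nonparametrically. Preferences are then summarized by $\lambda^{-1}$, the inverse of $\lambda=U/U'$.

Zincenko (2016) turned this identification result into a uniformly consistent estimator. With $L$ auctions, $D$ covariates, and smoothness index $S$, his Theorem 1 gives a sup-norm error of order
$$L^{-\frac{2S(S+1)}{(2S+3)(2S+D+2)}}\log L .$$
For $D\in\{0,1\}$, his Observation 2 improves this to $(\log L/L)^{(S+1)/(2S+D+3)}\log L$. He leaves the optimal rate as an open question. To my knowledge, these remain the best published rates.

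This paper has two objectives. The first is to build a faster estimator. Preferences do not depend on the covariates, so information can be pooled across covariate values. I assume that the primitives have $S+1$ bounded derivatives in all their arguments (Definition 1). Theorem 1 then gives, on compact intervals inside the identification region, the rate
$$\rho=\begin{cases}(\log L/L)^{\frac{S+1}{2S+3}}&\text{if }D\le D_S,\\[2pt](\log L/L)^{\frac{3S+1}{2S+D+3}}&\text{if }D>D_S,\end{cases}\qquad D_S=\begin{cases}5&\text{if }S=1,\\4S+2&\text{if }S\ge2.\end{cases}\tag{1}$$
The gain is a power of $L$ for every $D\ge1$ and a logarithm for $D=0$. For example, with $S=1$ and five covariates, the exponent rises from $4/45$ to $2/5$. No shape restriction is placed on the value distribution, and the identifying markups need not be monotone.

The second objective is to show where improvement stops. When the bound that defines the smoothness class is large enough, Theorem 2 shows that the first rate in (1) cannot be improved. It also shows that every estimator is slower by a power of $L$ once $D>D_S$. The threshold $D_S$ is therefore exact for every $S$. For $S=1$, the optimal exponent is $\min\{2/5,\,4/(D+5)\}$ for every $D$. For $S\ge2$ and $D>D_S$, my upper and lower exponents do not match.

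Several other papers estimate risk aversion from bids. Lu and Perrigne (2008) combine two auction formats, and Kim (2015) iterates a contraction. Campo, Guerre, Perrigne, and Vuong (2011) and Gimenes and Guerre (2022) estimate a finite-dimensional risk parameter, the latter by integrating over quantile levels and covariates. Grundl and Zhu (2019) allow for unobserved heterogeneity. My population criterion builds on the recursion of Guerre et al. (2009) and on Lemmas 2 and A.2 of Zincenko (2016).

The paper also draws on the literature on nonlinear functionals. Averaging out covariates is the partial-mean idea of Newey (1994). Quadratic corrections go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008) developed them further, and Newey and Robins (2018) use separate subsamples for separate factors. Kennedy, Balakrishnan, Robins, and Wasserman (2024) find a dimension threshold for treatment effects. The auction problem has further difficulties: the argument of $\lambda^{-1}$ is itself estimated, the expansion loses a derivative, and identification is anchored at an unknown boundary.

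One of my lower bounds adapts the mixture calculation of Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). It uses overlapping bumps whose squares sum to one, as do Aronow and Lopatto (2026). Another combines the oscillating alternatives of errors-in-variables regression (Fan and Truong, 1993) with a sparse-cluster argument like that of Shen, Gao, Witten, and Han (2020).

Section 2 presents the model. Section 3 constructs the estimator and states the main theorems. Section 4 turns to the utility function and the value density, and Section 5 concludes. The appendices contain the proofs.

## 2 Auction Model and Sampling Assumptions

### 2.1 Equilibrium

An object with characteristics $x$ is offered to $i\ge2$ bidders, with no binding reserve price. Values are independent, with a quantile function $v(\alpha,x)$ that does not depend on $i$. Bidders share an increasing, concave utility function with $U(0)=0$. Write $\psi=\lambda^{-1}$. Primes denote derivatives in the first argument.

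In the unique symmetric equilibrium (Guerre et al., 2009, Section 2), the bid quantile function $b_i\le v$ is continuous in $\alpha$ and solves
$$v=b_i+\psi(R_i),\qquad R_i=\frac{\alpha b_i'}{i-1},\qquad b_i(0,x)=v(0,x).\tag{2}$$
Let $G_i$ and $g_i$ be the conditional c.d.f. and density of bids.

### 2.2 Data and Parameter Space

The econometrician observes the bids, the number of bidders $I$, and the covariates $X$ in $L$ i.i.d. auctions. The pair $(I,X)$ has density $f_i(x)$ on $\mathcal I\times\mathcal X$. Here $\mathcal I$ is finite with $\underline i=\min\mathcal I<\bar\imath=\max\mathcal I$, and $\mathcal X\subset\mathbb R^D$ is a compact rectangle with nonempty interior. When $D=0$, all operations in $x$ are omitted.

Fix an integer $S\ge1$ and put $\beta=S+1$. Fix also an interior point $x_0$ and constants $\bar u,M>0$. Let $\|\cdot\|_{C^\beta}$ be the largest sup-norm of a partial derivative of order at most $\beta$.

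**Definition 1.** Let $\mathcal H$ be the set of $\phi\in C^\beta[0,\infty)$ with $\phi(0)=0$, $1/M\le\phi'\le1$, and $|\phi^{(j)}|\le M$ for $2\le j\le\beta$. Let $\Theta$ be the set of structures $\theta=(\psi,v,f)$ such that:

1. $\psi\in\mathcal H$;
2. $v\ge0$, $v'\ge1/M$, and $\|v\|_{C^\beta}\le M$ on $[0,1]\times\mathcal X$;
3. $f_i\ge1/M$ and $\|f_i\|_{C^\beta}\le M$ for every $i\in\mathcal I$;
4. $\max_\alpha R_{\underline i}(\alpha,x_0)\ge\bar u+1/M$.

These are uniform versions of the conditions used by Zincenko (2016). Condition 4 places $[0,\bar u]$ inside his identification region. Condition 2 counts $S+1$ derivatives in the covariates too, as in Guerre, Perrigne, and Vuong (2000). Read literally, Zincenko's Definition 1 gives only $S$ derivatives in the covariates, but his proofs use $S+1$ (see his Observation 1 and Lemma A.1).

Throughout, $L$ is large and $\|\cdot\|$ without a subscript is the sup-norm. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, and $C$ involve constants that are uniform over $\Theta$. I write $a\ll b$ if $a=O(L^{-c}b)$ for some $c>0$.

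**Lemma 1.** *For all $\theta\in\Theta$ and $i\in\mathcal I$, we have $\|b_i\|_{C^\beta}+\|R_i\|_{C^\beta}\lesssim1$ and $b_i'\asymp1$. Moreover, $R_{\bar\imath}\le\kappa R_{\underline i}$ for a constant $\kappa<1$.*

*Proof.* See Appendix A.1. □

By this lemma, there is a fixed closed cube $\mathcal X_0$ around $x_0$, interior to $\mathcal X$, on which $\max_\alpha R_{\underline i}\ge\bar u+1/(2M)$ for all $\theta\in\Theta$.

## 3 Nonparametric Estimation

With $\rho$ as in (1), set
$$\ell=\frac{\log L}{L},\quad \bar D=\max\{D,D_S\},\quad N=2\beta+\bar D+1,\quad \delta=\ell^{1/N},\quad \delta_0=\ell^{1/(N-1)},\quad h=\rho^{1/\beta},$$
and let $\omega(u)=u^{1/N}+1/\log L$. The estimator uses one bid per auction and three disjoint subsamples of size $n=\lfloor L/3\rfloor$. The first yields a pilot $\hat\theta\in\Theta$, whose equilibrium objects carry hats.

### 3.1 A Pooled Criterion Function

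For $u\in[0,\bar u]$ and $x\in\mathcal X_0$, let $\alpha_u(x)=\min\{\alpha:\hat R_{\underline i}(\alpha,x)=u\}$. Lemma 1 implies that $\alpha_u(x)\asymp u$ and that $\alpha_u(x)\le\bar\alpha$ for a constant $\bar\alpha<1$. Choose $C_0$ so that $\alpha_u\ge2h$ whenever $u\ge C_0h$, and let $\mathcal U=\{C_0h+j/L:j=0,1,\dots\}\cap[0,\bar u]$.

Let $\langle F\rangle_u$ be the average of $F(\alpha_u(x),x)$ over $x\in\mathcal X_0$. Define
$$\mathcal M(\phi,u)=\big\langle b_{\underline i}+\phi(R_{\underline i})-b_{\bar\imath}-\phi(R_{\bar\imath})\big\rangle_u,\qquad Q(\phi)=\max_{u\in\mathcal U}\frac{|\mathcal M(\phi,u)|}{\omega(u)}.$$
By (2), $Q(\psi)=0$. The weight $\omega$ prevents a logarithmic loss in the next bound.

**Lemma 2.** *Suppose that $|R_i-\hat R_i|\lesssim h\,\omega(u)$ at $(\alpha_u(x),x)$, for all $u\in\mathcal U$, $x\in\mathcal X_0$, and $i\in\{\underline i,\bar\imath\}$. Then $\|\phi-\psi\|_{[0,\bar u]}\lesssim Q(\phi)+\rho$ for all $\phi\in\mathcal H$.*

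*Proof.* See Appendix A.2. □

### 3.2 Pilot Estimator and Second-Order Expansion

Let $K$ be a Lipschitz kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Let $K_t$ be the associated product kernel with bandwidth $t$. Consider the following functions of an observation $(B,I,X)$:
$$\delta_0^{-\beta}\,\mathbb 1\{I=i,B\le b\}K_{\delta_0}(X-x),\qquad \Big(\frac{t^{\bar D+1}}{\ell}\Big)^{1/2}\mathbb 1\{I=i\}K_t(B-b)K_t(X-x).\tag{3}$$
Here $i\in\mathcal I$, the pair $(b,x)$ runs over a grid of mesh $1/L$ in $[0,M]\times\mathcal X_0$, and $t\le\delta$ runs over $\delta_0,2\delta_0,4\delta_0,\dots$.

The pilot $\hat\theta$ minimizes over $\Theta$, to within one, the largest difference between the first-subsample mean and the model expectation of these functions. This is a minimum-distance rule in the spirit of Yatracos (1985).

Fix $a_1\in(\bar\alpha,1)$ and put $J=[h,a_1]$. Suppressing $i$, define on $J\times\mathcal X_0$
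$$e(a,x)=G(\hat b(a,x)|x)-a,\qquad z_0=f/\hat f-1,\qquad z_1=(1+z_0)e,\qquad z_2=(1+z_0)\,ae'.$$

**Lemma 3.** *With probability at least $1-C/L$, the following hold on $J\times\mathcal X_0$:*
$$|z_0|+|e|\lesssim\delta_0^\beta,\qquad |ae'|\lesssim\delta_0^\beta+(\ell a^2)^{\beta/N},\qquad \|z_0\|_{C^\beta}+\|e\|_{C^\beta}+\|ae'\|_{C^\beta}\lesssim1 .$$

*Proof.* See Appendix A.3. □

The $z_j$ can be estimated without first-stage bias, and the criterion is nearly quadratic in them. With all functions evaluated at $(\alpha,x)$, let $\Xi=\alpha\hat b''z_1+\hat b'z_2$ and
$$\begin{aligned}
\mathsf P_0&=-\hat b'(z_1-z_0z_1-z_1z_1')+\tfrac12\hat b''z_1^2,\\
(i-1)\mathsf P_1&=-(1-z_0)\Xi+2\hat b''z_1z_2+\tfrac12\alpha\hat b'''z_1^2+\hat b'(z_1z_2'-z_1z_1'+z_2z_1'),\\
\mathsf P_2&=\Xi^2/[2(i-1)^2],\\
\Psi_i(\phi)&=\hat b+\phi(\hat R)+\mathsf P_0+\phi'(\hat R)\mathsf P_1+\mathbb 1\{\beta\ge3\}\phi''(\hat R)\mathsf P_2 .
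\end{aligned}$$

**Lemma 4.** *On the event of Lemma 3, for all $\alpha\in[2h,\bar\alpha]$, $x\in\mathcal X_0$, and $\phi\in\mathcal H$,*
$$|R_i-\hat R_i|\lesssim h\,\omega(\alpha),\qquad |b_i+\phi(R_i)-\Psi_i(\phi)|\lesssim\rho\,\omega(\alpha).$$

*Proof.* See Appendix A.4. □

### 3.3 The Estimator and Its Uniform Rate

The quantity $\langle\Psi_i(\phi)\rangle_u$ is a known number plus terms $\langle cz_k\rangle_u$, with $k=1,2$, and terms $\langle c\,z_j\,\partial^qz_k\rangle_u$. The coefficients $c$ are known and bounded. The products that occur are
$$z_0z_1,\quad z_0z_2,\quad z_1z_1,\quad z_1z_2,\quad z_2z_2,\quad z_1z_1',\quad z_2z_1',\quad z_1z_2'.\tag{4}$$

For one observation, let $A=\hat G_i(B|X)$ and $W=\mathbb 1\{I=i,X\in\mathcal X_0\}/\hat f_i(X)$. With $\mathrm{Dir}$ denoting a point mass, define measures on $J$ by
$$\mu_0=da,\qquad\mu_1=(\mathbb 1\{A\le a\}-a)\,da,\qquad\mu_2=a\,(\mathrm{Dir}_A-da).$$
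Let $\hat z_j$ be the second-subsample mean of $W\mu_j\otimes\mathrm{Dir}_X$, with $da\,dx$ subtracted when $j=0$. Given the pilot, its expectation is $z_j\,da\,dx$. Define $\tilde z_j$ in the same way from the third subsample.

Split $J$ into $\lceil1/s\rceil$ equal intervals, and let $\Pi_s$ be the orthogonal projection, in $a$ only, onto piecewise polynomials of degree less than $\beta$. Let $\Gamma_t$ be the analogous tensor-product projection in $(a,x)$ at resolution $t$. Both operators act on measures through their kernels. Derivatives of projections are taken piecewise.

I estimate $\langle cz_k\rangle_u$ by $\langle c\,\Pi_{hu}\hat z_k\rangle_u$.

For a product in (4) with first factor $z_j$, put $t_0=\delta_0$ if $j\le1$ and $t_0=\delta$ if $j=2$. Let $t_m=2^{-m}t_0$, and let $\bar m$ be the first index with $t_{\bar m}^{2\beta-1}\le\rho/\log^2L$. Put $\tau=t_{\bar m}$ and $s_m=\tau(\tau/t_m)^{\beta/(\beta-1)}$. With $\Gamma_{t_{-1}}=0$, the estimator of $\langle c\,z_j\,\partial^qz_k\rangle_u$ is
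$$\sum_{m=0}^{\bar m}\big\langle c\,(\Gamma_{t_m}-\Gamma_{t_{m-1}})\hat z_j\cdot\partial^q\Pi_{s_m}\tilde z_k\big\rangle_u+\big\langle c\,(\Pi_h-\Gamma_\tau)\hat z_j\cdot\partial^q\Gamma_\tau\tilde z_k\big\rangle_u.\tag{5}$$
In each product at most one factor is a measure in $x$, so (5) is well defined. The coefficient $c$ need not be smooth, which matters because $\alpha_u(\cdot)$ may jump.

Let $\hat{\mathcal M}(\phi,u)$ be the resulting estimator of $\langle\Psi_{\underline i}(\phi)-\Psi_{\bar\imath}(\phi)\rangle_u$, and let $\hat Q(\phi)=\max_{u\in\mathcal U}|\hat{\mathcal M}(\phi,u)|/\omega(u)$.

**Lemma 5.** *With probability at least $1-C/L$, we have $\sup_{\phi\in\mathcal H}|\hat Q(\phi)-Q(\phi)|\lesssim\rho$.*

*Proof.* See Appendix A.5. □

The estimator $\hat\psi$ is an element of $\mathcal H$ that minimizes $\hat Q$ to within $\rho$. For measurability, both minimizations select the first qualifying element of a fixed countable dense subset.

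**Theorem 1.** *For all $S\ge1$ and $D\ge0$, there is a constant $C$ such that, with $\rho$ given by (1),*
$$\sup_{\theta\in\Theta}P_\theta\big(\|\hat\psi-\psi\|_{[0,\bar u]}>C\rho\big)\le C/L .$$

*Proof.* By Lemma 5, $Q(\hat\psi)\le\hat Q(\hat\psi)+C\rho\le\hat Q(\psi)+C'\rho\lesssim\rho$. Lemma 4 verifies the hypothesis of Lemma 2, which gives the result. □

### 3.4 Optimality

**Theorem 2.** *Suppose that $M$ is large enough given $(S,D,\mathcal I,\mathcal X,\bar u)$. For each sequence $r_L$ below, there is $c>0$ such that*
$$\liminf_{L\to\infty}\ \inf_{\tilde\psi}\ \sup_{\theta\in\Theta}P_\theta\big(\|\tilde\psi-\psi\|_{[0,\bar u]}\ge c\,r_L\big)>0,$$
*where the infimum is over all estimators that use all bids:*

1. *$r_L=(\log L/L)^{(S+1)/(2S+3)}$, for every $D$;*
2. *$r_L=L^{-(2S+1)/(4S+4)}$, if $D\ge4S+3$;*
3. *$r_L=L^{-(S+1)^2/(2S+D+3)-\epsilon}$, for every $D\ge1$ and $\epsilon>0$.*

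*These bounds hold even if $I$ and $X$ are known to be independent and uniform.*

*Proof.* See Appendix A.6. □

Part 2 comes from the product $z_1z_2'$. A small shift of the bid distribution, correlated across $x$ with a narrow bump in its density, looks on average like a change in preferences. Part 3 reflects the error in the estimated argument $R_i$, which hides rapid oscillations of $\psi$.

**Corollary 1.** *Let $M$ be as in Theorem 2. The minimax rate over $\Theta$ is $(\log L/L)^{(S+1)/(2S+3)}$ if and only if $D\le D_S$. If $D>D_S$, it is slower by a power of $L$. If $S=1$, the optimal exponent is $\min\{2/5,\,4/(D+5)\}$ for every $D$.*

*Proof.* For $D\le D_S$, combine Theorem 1 with part 1. For $S\ge2$ and $D>D_S$, use part 2 and $(2S+1)(2S+3)<(S+1)(4S+4)$. For $S=1$ and $D\ge6$, combine Theorem 1 with part 3. □

## 4 Recovering Utility and the Value Density

Fix $\theta\in\Theta$ and $0<y_0<\bar y<\psi(\bar u)$, and normalize $U(\bar y)=1$. As in Zincenko (2016), put $\hat\lambda=\hat\psi^{-1}$ and $\hat U(y)=\exp\{-\int_y^{\bar y}dt/\hat\lambda(t)\}$.

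For the value density, fix $i$ and a compact interval $J'\subset(0,1)$ such that $R_i<\bar u$ on $J'\times\mathcal X_0$. Let $\check\theta$ be the pilot computed with $D$ in place of $\bar D$. Put $\check v=\check b_i+\hat\psi(\check R_i)$ on $J'$, and $\check f(y|x)=1/\check v'(\check v^{-1}(y,x),x)$.

**Proposition 1.** *The following statements hold.*

1. *$\|\hat\lambda-\lambda\|_{[0,\bar y]}+\|\hat U-U\|_{[y_0,\bar y]}=O_P(\rho)$.*
2. *$\check f(y|x)-f_{V|X}(y|x)=O_P(\ell^{S/(2S+D+3)})$, uniformly over $x\in\mathcal X_0$ and $y=v(\alpha,x)$ with $\alpha$ in a compact subset of the interior of $J'$.*

*Proof.* See Appendix A.7. □

The second rate is the one that Guerre et al. (2000) prove optimal when bidders are known to be risk-neutral.

## 5 Concluding Remarks

Over the class $\Theta$, up to $D_S$ covariates can be included at no cost in the rate for $\lambda^{-1}$, and one more cannot. Two questions about the rate remain open: the exponent when $S\ge2$ and $D>D_S$, and the subpolynomial factor when $S=1$ and $D>5$. The estimator requires knowledge of $S$ and $M$ and is designed to establish attainability. I have not studied its computation or its finite-sample performance.

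## A Appendix: Proofs

The following two lemmas are used repeatedly. They are proved in Appendix B.

**Lemma A.1.** *Let $|F^{(\beta)}|\lesssim1$ on an interval, and let $|F|\le\epsilon$ on a subinterval of length $t$. Then $|F^{(j)}|\lesssim(\epsilon+t^\beta)t^{-j}$ for $0\le j\le\beta$, at all points of the interval within distance $O(t)$ of the subinterval.*

**Lemma A.2.** *Put $\varepsilon=\delta_0^{2\beta}\delta^{\beta-2}$. Then:*

1. *$\ell\le h^{2\beta+1}$, $\delta_0^\beta\ll\delta^\beta\le h$, and $\rho\le\delta^{3\beta-2}$;*
2. *$\delta^{2\beta+2}\le\delta_0^{2\beta+1}$ and $\delta^{3\beta-1}\le\varepsilon\ll\rho$;*
3. *$L^{-2(2\beta-1)/(4\beta+\bar D+1)}\ll\rho$.*

### A.1 Proof of Lemma 1

Let $p\ge1$ and $F$ be bounded and continuous on $(0,1]$. The equation $\alpha z'+pz=F$ has exactly one solution with $\alpha z\to0$ at zero, because nonzero homogeneous solutions grow at least like $1/\alpha$. This solution is
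$$z(\alpha)=\int_0^1F(\alpha t)\exp\Big\{-\int_t^1p(\alpha r)\frac{dr}r\Big\}\frac{dt}t.\tag{A.1}$$
It satisfies $|z|\le\|F\|$, and $z\ge\inf F/\|p\|$ if $F\ge0$. If $p$ and $F$ are continuous, or $C^1$, on $[0,1]\times\mathcal X$, then so is $z$, with corresponding bounds. Indeed, differentiating under the integral adds only an integrable factor $\log(1/t)$.

Write $k=i-1$, $y=v-b_i$, and $\Lambda(y)=\lambda(y)/y\in[1,M]$. Equation (2) reads $\alpha b_i'=k\lambda(y)$. A difference quotient of $b_i$ in $x$ solves the linear equation with $p=k\bar\lambda$, where $\bar\lambda\in[1,M]$ is an average of $\lambda'$. Its right side is $k\bar\lambda$ times the difference quotient of $v$. Hence $b_i$ is Lipschitz in $x$. By dominated convergence in (A.1), it has continuous derivatives in $x$.

Next, $z=y/\alpha$ solves $\alpha z'+(1+k\Lambda(y))z=v'$. Thus $z\asymp1$, and $b_i'=k\Lambda(y)z\asymp1$ is continuous. So $b_i\in C^1$.

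Suppose that $b_i\in C^r$ with $1\le r<\beta$. Let $z$ be a derivative of $b_i$ of order $r$, taken $r_0$ times in $\alpha$. Differentiating the equation for $\alpha>0$ gives $\alpha z'+(r_0+k\lambda'(y))z=F$. Here $F$ is a polynomial in derivatives of $b_i$ of order below $r$ and in derivatives of $v$ and $\lambda$ of order at most $r$. Both coefficients are $C^1$, so $z\in C^1$. Induction bounds $\|b_i\|_{C^\beta}$, and hence the norm of $R_i=\lambda(y)$.

Finally, $z=(y_{\underline i}-y_{\bar\imath})/\alpha$ solves
$$\alpha z'+(1+(\underline i-1)\bar\lambda)z=(\bar\imath-\underline i)R_{\bar\imath}/\alpha\gtrsim1,$$
where $\bar\lambda$ is again an average of $\lambda'$. Therefore $R_{\underline i}-R_{\bar\imath}\ge y_{\underline i}-y_{\bar\imath}\gtrsim\alpha\gtrsim R_{\underline i}$.

### A.2 Proof of Lemma 2

Let $\Delta=\phi-\psi$, $\Phi(u)=\|\Delta\|_{[0,u]}$, and $\epsilon=\Phi(\bar u)+\rho$. Lemma A.1 with $t\asymp\epsilon^{1/\beta}\ge h$ gives $|\Delta'|\lesssim\epsilon^{1-1/\beta}$ on $[0,\bar u+Ch]$.

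Put $T_x(u)=\hat R_{\bar\imath}(\alpha_u(x),x)\in[0,\kappa u]$. Let $F(u)$ be $\Delta(u)$ minus the average of $\Delta(T_x(u))$ over $\mathcal X_0$. By (2), $\mathcal M(\phi,u)=\langle\Delta(R_{\underline i})-\Delta(R_{\bar\imath})\rangle_u$. Replacing $R_i$ by $\hat R_i$ gives
$$|F(u)|\lesssim q\,\omega(u)\quad(u\in\mathcal U),\qquad q=Q(\phi)+h\epsilon^{1-1/\beta}\ge\rho.\tag{A.2}$$

*Near the origin.* By Lemma 1, $\hat R_{\underline i}'\gtrsim1$ on a fixed neighborhood of $\alpha=0$. Hence $T_x$ and $F$ have bounded derivatives up to order $\beta$ on a fixed neighborhood of $u=0$. Also, $T_x(0)=0$ and $0\le T_x'(0)\le\kappa$.

Since the grid has mesh $1/L\le\rho$, (A.2) gives $|F|\lesssim q$ on $[C_0h,2C_0h]$. Lemma A.1 then yields $|F^{(j)}(0)|\lesssim qh^{-j}$.

For $1\le j<\beta$, the chain rule expresses $F^{(j)}(0)$ as $\Delta^{(j)}(0)$ times a number in $[1-\kappa,1]$, plus bounded multiples of lower derivatives of $\Delta$ at zero. By induction, $|\Delta^{(j)}(0)|\lesssim qh^{-j}$. Since $\Delta(0)=0$, Taylor's theorem gives $\Phi(2C_0h)\lesssim q$.

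*Away from the origin.* Rounding down to the grid and using (A.2) gives
$$\Phi(u)\le\max\{\Phi(2C_0h),\ \Phi(\kappa u)+Cq\,\omega(u)\}.$$
Starting from $\bar u$, the iteration reaches $[0,2C_0h]$ in $O(\log L)$ steps. The sum of $\omega(\kappa^j\bar u)$ over these steps is bounded. Thus $\epsilon\lesssim Q(\phi)+h\epsilon^{1-1/\beta}$, and Young's inequality gives $\epsilon\lesssim Q(\phi)+h^\beta$.

### A.3 Proof of Lemma 3

Every function in (3) has sup-norm and variance $O(1/\ell)$. By Bernstein's inequality and a union bound, with probability $1-C/L$ all sample means are within $O(1)$ of their true expectations. On this event, the expectations under $\hat\theta$ and $\theta$ differ by $O(1)$. This remains true off the grid, since the expectations have Lipschitz constants $O(L)$ in $(b,x)$.

By Lemma 1, $G$ is Lipschitz on $\mathbb R\times\mathcal X$ and has bounded derivatives up to order $\beta$ on the support of bids. Leibniz's rule applied to $\alpha b'=(i-1)R$ shows that the derivatives of $b'$ of order $\beta$ are $O(1/\alpha)$. Hence $g=1/b'(G,x)$ has bounded derivatives up to order $\beta-1$, and its derivatives of order $\beta$ are $O(1/G)$. The same statements hold for the pilot.

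Taking $b=M$ in the first function in (3) gives $|\hat f-f|\lesssim\delta_0^\beta$. The Lipschitz bound then gives $|\hat G-G|\lesssim\delta_0$.

Let $C_1$ be large, $a\in[C_1\delta_0,a_1]$, and $t\le\min\{a/C_1,\delta\}$. The window of radius $t$ around $(\hat b(a,x),x)$ then lies in both supports, and $G\asymp\hat G\asymp a$ on it. The usual kernel bias bounds give, at the center of the window and for $t$ on the bandwidth grid,
$$|\hat G-G|\lesssim\delta_0^\beta,\qquad|\hat g-g|\lesssim(\ell/t^{\bar D+1})^{1/2}+t^\beta/a .\tag{A.3}$$

The first bound gives $|\hat b-b|\lesssim\delta_0^\beta$ on $[C_1\delta_0,a_1]$. Lemma A.1 extends this to $[0,a_1]$. Therefore $|e|\lesssim\delta_0^\beta\ll h$. In particular, for $a\in J$ the point $\hat b(a,x)$ lies inside the true support, at a rank of order $a$. The chain rule and the identity $1+e'=g(\hat b|x)\hat b'$ now give the three $C^\beta$ bounds.

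For $a\ge C_1\delta_0$, take the largest grid bandwidth not exceeding $t_a=\max\{\delta_0,(\ell a^2)^{1/N}\}$. It is admissible, because $t_a/a$ is decreasing and equals $1/C_1$ at $a=C_1\delta_0$. Since $e'=g/\hat g-1$, (A.3) gives $|ae'|\lesssim t_a^\beta$. For smaller $a$, Lemma A.1 gives $|e'|\lesssim\delta_0^{\beta-1}$, so $|ae'|\lesssim\delta_0^\beta$.

### A.4 Proof of Lemma 4

Let $t=\delta_0$ if $\alpha\le\sqrt{\delta_0}$, and $t=\delta$ otherwise. Note that $(\ell\delta_0)^{1/N}=\delta_0$. Applying Lemma A.1 to $e$ and to $ae'$ gives, within $O(\delta_0^\beta)$ of $\alpha$,
$$|e^{(j)}|\lesssim\delta_0^{\beta-j}\ \ (0\le j\le2),\qquad\alpha|e^{(j)}|\lesssim t^{\beta+1-j}\ \ (1\le j\le3),\qquad|e'|\lesssim\delta_0^\beta/t .$$
When $t=\delta$, the last bound follows from $|e'|\lesssim\delta^\beta/\sqrt{\delta_0}$ and Lemma A.2.2. Consequently, each of
$$|e|e'^2,\quad e^2|e''|,\quad\alpha|e'|^3,\quad\alpha|ee'e''|,\quad\alpha e^2|e'''|,\quad\alpha e^2e''^2$$
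is $O(\varepsilon)$, even when the factors are evaluated at different nearby points.

Let $a\in J$ solve $a+e(a)=\alpha$. Then
$$b(\alpha)=\hat b(a),\qquad(i-1)R(\alpha)=\frac{\alpha\hat b'(a)}{1+e'(a)}.$$
Together with Lemma 3, this gives $|R-\hat R|\lesssim\delta_0^\beta+\delta^\beta\alpha^{2\beta/N}\lesssim\delta^\beta\omega(\alpha)$, which proves the first claim.

The functions $\hat b''$ and $\alpha\hat b'''$ are bounded. If $\beta\ge3$, so are $\hat b'''$ and $\alpha\hat b''''$. If $\beta=2$, then $e^2=O(\varepsilon)$. In either case, Taylor expansion at $\alpha$ gives
$$\begin{aligned}
a-\alpha&=-e+ee'+O(\varepsilon),\\
\hat b(a)&=\hat b+\hat b'(-e+ee')+\tfrac12\hat b''e^2+O(\varepsilon),\\
\hat b'(a)&=\hat b'+\hat b''(-e+ee')+\tfrac12\hat b'''e^2+O(\varepsilon/\alpha),\\
(1+e'(a))^{-1}&=1-e'+ee''+e'^2+O(\varepsilon/\alpha).
\end{aligned}$$
Multiplying the last two lines yields
$$(i-1)(R-\hat R)=\alpha\big[-\hat b''e-\hat b'e'+2\hat b''ee'+\tfrac12\hat b'''e^2+\hat b'(ee''+e'^2)\big]+O(\varepsilon).$$

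Now substitute $e=z_1/(1+z_0)$, $\alpha e'=z_2/(1+z_0)$, and $\alpha e''=(\alpha e')'-e'$. The linear terms are $O(\delta^\beta)$, the quadratic terms are $O(\delta_0^\beta\delta^{\beta-1})$, and $z_0=O(\delta_0^\beta)$. Using $\delta^{3\beta-1}\le\varepsilon$, we obtain
$$b-\hat b=\mathsf P_0+O(\varepsilon),\qquad R-\hat R=\mathsf P_1+O(\varepsilon),\qquad\tfrac12(R-\hat R)^2=\mathsf P_2+O(\varepsilon).$$

It remains to expand $\phi$ around $\hat R$. If $\beta\ge3$, the second-order expansion has remainder $O(\delta^{3\beta})=O(\varepsilon)$. If $\beta=2$, the first-order expansion has remainder $O(h^2\omega(\alpha)^2)=O(\rho\,\omega(\alpha))$. Since $\varepsilon\ll\rho$, the second claim follows.

### A.5 Proof of Lemma 5

Condition on a pilot in the event of Lemma 3. By Lemma 4, it suffices to show that every estimated term has error $O(\rho\,\omega(u))$, uniformly in $u$ and $\phi$. First fix $u$ and a bounded coefficient $c$. Each stochastic bound below holds with probability $1-L^{-p}$ for any prescribed $p$, with constants that depend on $p$.

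Call $o=q+\mathbb 1\{k=2\}$ the *order* of $\partial^qz_k$. Given $I=i$ and $X$, the variable $A$ has a bounded density on $J$. According to whether $A$ falls in the cell containing $\alpha$, the variable $Y=\partial^q\Pi_s\mu_k(\alpha)$ therefore satisfies
$$|Y|\lesssim s^{-o},\qquad E[Y^2\mid I=i,X]\lesssim\max\{1,s^{1-2o}\}.\tag{A.4}$$
By Jensen's inequality, the same bounds hold for averages of such variables over a covariate cell. In every product in (4), the first factor has order at most one, and the two orders sum to at most two.

**Linear terms.** The bias is $O((hu)^\beta)$. For $k=1$, the stochastic error is $O(\sqrt\ell)=O(\rho\sqrt u)$, because $u\gtrsim h$. For $k=2$, we have $a\lesssim u$ on the relevant cell. The summands are then $O(1/h)$, with second moment $O(u/h)$. Bernstein's inequality gives the bound $\sqrt{\ell u/h}+\ell/h\lesssim\rho\sqrt u$.

**Quadratic terms.** Lemma A.2.1 and the definitions imply $\bar m\lesssim\log L$, $\tau^{2\beta-1}\asymp\rho/\log^2L$, and
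$$h\le\tau\le\sqrt h,\qquad t_m^\beta s_m^{\beta-1}=\tau^{2\beta-1},\qquad h/\log^2L\lesssim s_m\le\tau .$$
Moreover, $s_m\ge h$ when $j\le1$. Since $\|z_j\|\lesssim t_0^\beta$, polynomial approximation and Lemma A.1 give
$$\|(\Gamma_{t_m}-\Gamma_{t_{m-1}})z_j\|\lesssim t_m^\beta,\qquad\|\partial^q(z_k-\Pi_sz_k)\|+\|\partial^q(z_k-\Gamma_sz_k)\|\lesssim s^{\beta-1},\qquad\|\partial^qz_k\|\lesssim\delta^{\beta-1}.$$

*Bias.* Write $z_j=\sum_m(\Gamma_{t_m}-\Gamma_{t_{m-1}})z_j+(z_j-\Gamma_\tau z_j)$ and use the independence of the subsamples. The bias of (5) is at most of order
$$\sum_mt_m^\beta s_m^{\beta-1}+\tau^{2\beta-1}+h^\beta\delta^{\beta-1}\lesssim\rho/\log L .$$

The stochastic error of each summand of (5) has three parts. Let $(t,s)=(t_m,s_m)$ for the $m$th summand and $(t,s)=(\tau,\tau)$ for the last one.

*Noise in the first factor only.* The mean of the second factor is $O(\delta^{\beta-1})$, and the first factor is smoothed in $a$ at a scale of at least $h$. By (A.4) and Bernstein's inequality, this part is $O(\delta^{\beta-1}\sqrt{\ell/h})\ll\rho$.

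*Noise in the second factor only.* The mean of the first factor is $O(t^\beta)$. If $j\le1$, this part is of order
$$t^\beta\sqrt{\ell/s^3}=\tau^{2\beta-1}\sqrt{\ell/s^{2\beta+1}}\le\tau^{2\beta-1}.$$
If $j=2$, the second factor has order at most one, so this part is $O(\delta^\beta\sqrt{\ell/s})\ll\rho$.

*Noise in both factors.* This part equals $n^{-2}\sum_{l,l'}H^c(Z_l,Z'_{l'})$. Here $Z_l$ and $Z'_{l'}$ run over the two subsamples, and $H^c$ is a kernel $H$ centered in each argument. The kernel $H$ vanishes unless $|X-X'|\lesssim t$. By (A.4) and $h\ge\tau^2$,
$$\|H\|\lesssim t^{-D}s^{-3},\qquad EH^2\lesssim t^{-D}s^{-3}.$$

I use Theorem 3.3 of Giné, Latała, and Zinn (2000), with the operator norm bounded by the Hilbert–Schmidt norm. Let $V^2$ be the supremum of the conditional second moments of $H^c$ given either argument. The theorem implies that, for a universal $C$ and all $y\ge1$, with probability at least $1-Ce^{-y}$,
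$$\Big|\sum_{l,l'}H^c(Z_l,Z'_{l'})\Big|\le C\big(n\|H^c\|_{L^2}\,y+\sqrt n\,Vy^{3/2}+\|H^c\|\,y^2\big).$$
Put $\sigma^2=L^{-2}t^{-\bar D}s^{-3}$. We have $V^2\lesssim t^{-D}s^{-6}$ and $Ls^3\ge1$. Taking $y\asymp\log L$, this part is $O((\sigma+\sigma^2)\log^2L)$.

It remains to check that $\sigma\ll\rho$. We have
$$\sigma^2=L^{-2}\tau^{-\bar D-3}(t/\tau)^{3\beta/(\beta-1)-\bar D}.$$
If $\bar D\ge6$, then $\sigma^2\le L^{-2}\tau^{-\bar D-3}\ll\rho^2$ by Lemma A.2.3. Otherwise $\bar D=5$ and $\beta=2$, and $\sigma$ is largest at $m=0$. There,
$$\sigma^2\lesssim L^{-2}\delta_0^{-5}h^{-3}\log^6L\ll L^{-4/5}\le\rho^2 .$$

Summing over $m$, the error of (5) is $O(\rho/\log L)$.

**Uniformity.** Each coefficient is either free of $\phi$ or of the form $c_0\,\phi^{(r)}(\hat R_i)$, with $c_0$ bounded and $r\le\beta-1$. The estimation error is the integral of the coefficient against a signed measure in $x$, whose total variation is at most $L^C$.

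The function $\phi^{(r)}$ is bounded and Lipschitz on the range of $\hat R_i$. It is therefore within $L^{-C-1}$ of a step function with bounded total variation and with jumps on a fixed grid of polynomial size. It thus suffices to apply the preceding bounds to the coefficients $c_0$ and $c_0\mathbb 1\{\hat R_i\ge y\}$, for $y$ on that grid. A union bound over $y$ and $u\in\mathcal U$ completes the proof.

### A.6 Proof of Theorem 2

Let $(I,X)$ be uniform. Put $m_i=2(i-1)$ and
$$\mathcal T_iw(\alpha)=m_i\alpha^{-m_i}\int_0^\alpha t^{m_i-1}w(t)\,dt,$$
which solves $b+\alpha b'/m_i=w$.

The baseline structure is $\psi(u)=u/2$ and $v=c_0\alpha$. It has $b_i=c_i\alpha$ and $R_i=r_i\alpha$, where $c_i=c_0m_i/(m_i+1)$ and $r_i=2c_0/(m_i+1)$. Choose $c_0$ so that $r_i<\bar u<r:=r_{\underline i}$ for all $i\ne\underline i$.

Fix $\alpha_0$ and a small $\varrho\in(0,\alpha_0/4)$ such that $\alpha_0+3\varrho<1$ and
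$$\mathcal V=[r(\alpha_0-\varrho),r(\alpha_0+\varrho)]\subset\big(\max_{i\ne\underline i}r_i,\ \bar u\big).$$
Fix smooth functions $\zeta_k$, $k\in\mathcal I$, compactly supported in $(\alpha_0+3\varrho,1)$, with $\int t^{m_i-1}\zeta_k\,dt=\mathbb 1\{i=k\}$. They exist because the powers are linearly independent.

Take a smooth $w(\alpha,x)$ that vanishes for $\alpha\notin[\alpha_0/4,\alpha_0+\varrho]$, and a smooth $\Delta$ supported in $\mathcal V$. Define
$$R^w=r\alpha+2(w-\mathcal T_{\underline i}w),\qquad\nu=\Delta(R^w),\qquad w_i=w+\mathbb 1\{i\ne\underline i\}\nu,$$
$$\zeta=-\sum_k\zeta_k\int_0^1t^{m_k-1}w_k\,dt,\qquad y_i=\mathcal T_i(w_i+\zeta)/c_i .$$

**Lemma A.3.** *Suppose that $w$ and $\Delta$ have $C^\beta$ norms bounded independently of $M$, and $C^1$ norms tending to zero. For large $M$ and $L$, the structure with $\psi=u/2+\Delta$ and $v=c_0\alpha+w+\nu+\zeta$ belongs to $\Theta$. Given $(I,X)=(i,x)$, the variable $B/c_i$ has support $[0,1]$ and density*
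$$p_i(a)=1/(1+y_i'(\alpha)),\qquad\text{where }\alpha+y_i(\alpha)=a.$$
*Moreover, $y_i$ vanishes for $\alpha\le\alpha_0/4$, and*
$$y_i'=\frac{m_i}\alpha\Big(\frac{w_i+\zeta}{c_i}-y_i\Big),\qquad|y_i|+|\zeta|\lesssim\max_k\int_0^1|w_k|\,d\alpha.\tag{A.5}$$

*Proof.* See Appendix B. □

The same formulas define bid densities when $\Delta$ varies with $x$ or across auctions. I use such densities only as intermediate steps in triangle inequalities.

Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. In this subsection, $h$ and $\delta$ are redefined in each part. Put $\chi_\delta(\alpha)=\chi((\alpha-\alpha_0)/\delta)$. For $j\in\mathbb Z^D$, put $\varphi_j(x)=\varphi(x/\delta-j)$, where $\varphi$ is smooth, supported in $(-1,1)^D$, and such that $\sum_j\varphi_j^2=1$. Only the $O(\delta^{-D})$ indices whose supports meet $\mathcal X$ matter.

For parts 2 and 3, it suffices by Le Cam's method to find two priors on $\Theta$ with the following properties. Each prior fixes $\psi$, the two functions $\psi$ are at distance $\gtrsim r_L$, and the mixture laws of the sample are within $1/2$ in total variation.

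#### Part 1

Take $w=0$, $h=\ell^{1/(2\beta+1)}$, and $\Delta_j(u)=\epsilon h^\beta\chi((u-u_j)/h)$, with $\asymp1/h$ disjoint supports in $\mathcal V$. By (A.5), $\int(p_i-1)^2\lesssim\epsilon^2h^{2\beta+1}$. The Kullback–Leibler divergence of each sample law from the baseline is thus $O(\epsilon^2\log L)$. The $\Delta_j$ are $\epsilon h^\beta$ apart. For small $\epsilon$, Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives the claim.

#### Part 2

Let $\delta=L^{-1/(4\beta)}$ and $\eta=\epsilon\delta^\beta$, with $\epsilon$ small. Choose a smooth $\zeta_*$ supported in $(\alpha_0/4,\alpha_0/2)$ with $\mathcal T_i\zeta_*(\alpha_0)=c_i\mathbb 1\{i=\underline i\}$ for all $i$.

Let $\sigma_j$ be independent random signs and let $s_j$ be fixed signs. Put
$$\Sigma=\sum_j\sigma_j\varphi_j,\qquad\tilde\Sigma=\sum_js_j\sigma_j\varphi_j,\qquad\bar s=\sum_js_j\varphi_j^2,$$
$$w=\eta\Sigma\zeta_*+\eta\tilde\Sigma\chi_\delta+\eta^2\bar s\chi_\delta',\qquad\Delta(u)=-\eta^2\bar s\,\chi_\delta'(u/r).$$
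The two priors are $s_j\equiv1$ and $s_j\equiv-1$. Under each, $\bar s$ is constant and Lemma A.3 applies. The two functions $\Delta$ are at distance $\asymp\epsilon^2\delta^{2\beta-1}\asymp r_L$.

*Step 1: the bid density.* Allow arbitrary signs $s_j$. Since $R^w=r\alpha+O(\eta)$ and $\eta\le\delta^2$, we have $\nu=-\eta^2\bar s\chi_\delta'+O(\eta^2)$.

Let $Y_i$ be the function $y_i$ obtained when all $w_k$ equal $\zeta_*$, and let $\tilde Y_i$ be the one obtained when all $w_k$ equal $\chi_\delta$. Their first derivatives are bounded, and $\int\tilde Y_i'^2\lesssim\delta$. Put $k_i=\mathbb 1\{i=\underline i\}\,m_i/(c_i\alpha_0)$. By (A.5),
$$y_i'=\eta\Sigma Y_i'+\eta\tilde\Sigma\tilde Y_i'+k_i\eta^2\bar s\chi_\delta'+O(\eta^2),\qquad y_i''=\frac{m_i}{c_i\alpha_0}\eta\tilde\Sigma\chi_\delta'+O(\eta),\qquad y_i'''=O(1).$$
Furthermore, $y_i=O(\eta)$ everywhere, and $y_i=\mathbb 1\{i=\underline i\}\eta\Sigma+O(\eta\delta)$ on the support of $\chi_\delta$.

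Inverting $\alpha+y_i(\alpha)=a$ gives $p_i=1-y_i'+y_iy_i''+O(\eta^2)$ at $a$. Therefore
$$p_i=1-\eta\Sigma Y_i'-\eta\tilde\Sigma\tilde Y_i'+k_i\eta^2(\Sigma\tilde\Sigma-\bar s)\chi_\delta'+O(\eta^2).\tag{A.6}$$
In particular, $p_i=1+O(\eta)$. The joint density of the rescaled bids in one auction is thus $1+\sum(p_i-1)+O(\eta^2)$, where the sum is over its bids.

Fix $j$ and all signs with other indices. Write this joint density as $\bar p_s+\sigma_jd_s$, where $s=s_j$ and neither $\bar p_s$ nor $d_s$ depends on $\sigma_j$. Since
$$\Sigma\tilde\Sigma-\bar s=\sum_{k\ne k'}s_{k'}\sigma_k\sigma_{k'}\varphi_k\varphi_{k'},$$
every displayed term of (A.6) that involves $s_j$ is odd in $\sigma_j$. Hence
$$|\bar p_+-\bar p_-|\lesssim\eta^2,\qquad|d_\pm|\lesssim\eta,\qquad\int(d_+-d_-)^2\lesssim\eta^2\delta,\qquad\int d_\pm=0.\tag{A.7}$$

*Step 2: independent blocks.* Color the indices $j$ by the parities of their coordinates. Within one color, the $\varphi_j$ have disjoint supports. Switch $s_j$ from $1$ to $-1$ one color at a time.

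At each switch, condition on all $(I_l,X_l)$ and on the $\sigma_k$ of the other colors. The auctions in the supports of the active $\varphi_j$ then form independent blocks, and the remaining auctions are unaffected. The block sizes $n_j$ are binomial with mean $O(L\delta^D)=O(1/\delta)$. So $\max_jn_j\eta^2\le1$ with probability tending to one.

Consider a block with $n_j\eta^2\le1$. Let $P_\pm$ be its two densities after averaging over $\sigma_j$. Let $P'$ be $P_-$ with each $\bar p_-$ replaced by $\bar p_+$. Convexity and subadditivity of the squared Hellinger distance $\mathsf H^2$ give $\mathsf H^2(P_-,P')\lesssim n_j\eta^4$.

With products taken over the auctions of the block, the inequality of arithmetic and geometric means gives
$$P_+\ge\prod\bar p_+\cdot\prod(1-d_+^2/\bar p_+^2)^{1/2}\gtrsim\prod\bar p_+ .$$
Expand $(P_+-P')/\prod\bar p_+$ over nonempty subsets of the block. Only subsets of even size survive the averaging, and the terms are orthogonal under $\prod\bar p_+$. By (A.7) and telescoping,
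$$\mathsf H^2(P_+,P')\lesssim\sum_{k\ge2}\binom{n_j}kk^2(C\eta^2)^k\delta\lesssim n_j(n_j-1)\eta^4\delta .$$

Sum over blocks and average over the design. Since $D+1\ge4\beta$, each switch has squared Hellinger cost at most
$$C\big(L\eta^4+L^2\delta^{D+1}\eta^4\big)+o(1)\le C'\epsilon^4+o(1).$$
There are $2^D$ switches, so the total variation distance is below $1/2$ for small $\epsilon$.

#### Part 3

Fix $\varsigma\in(0,1]$, and let
$$\delta=L^{-1/(2\beta+D+1)},\qquad\eta=\delta^\beta,\qquad h=\delta^{\beta+\varsigma},\qquad\Omega=2\eta/h,\qquad u_0=r\alpha_0 .$$
Let $\xi_j$ be i.i.d. with a smooth density compactly supported in $(-1,1)$. Put $\bar\xi=\sum_j\xi_j\varphi_j^2$ and
$$w=\eta\bar\xi\chi_\delta,\qquad\Delta_\vartheta(u)=h^\beta\chi\Big(\frac{4(u-u_0)}{r\delta}\Big)\cos\Big(\frac{u-u_0}h+\vartheta\Big).$$
Lemma A.3 applies. The two priors use the phases $\vartheta=0$ and $\vartheta=\pi$, and they are $2h^\beta$ apart at $u_0$. As $\varsigma$ can be arbitrarily small, it suffices to show that the total variation distance between the two mixtures tends to zero.

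*Step 1: a shift of $\bar\xi$ nearly cancels a shift of the phase.* Fix $x$. Replace $(\bar\xi,\vartheta)$ by $(\bar\xi+s,\vartheta-\Omega s)$ with $|s|\le1$, and multiply $\Delta_\vartheta$ by $\gamma\in[0,1]$. On the support of $\nu$ we have $\chi_\delta=1$, so the argument of the cosine is
$$\big[r(\alpha-\alpha_0)+2\eta\bar\xi-2\eta(\bar\xi+s)\mathcal T_{\underline i}\chi_\delta\big]/h+\vartheta .$$
Its derivative in $s$ is $O(\eta\delta/h)=O(1)$.

Say that a function of $(\alpha,s)$ has *size* $E$ if applying $\partial_s^k(h\partial_\alpha)^m$ to it gives $O(E)$, for each fixed $k,m\ge0$. Then $w$ and $\nu$ vanish for $|\alpha-\alpha_0|>\delta$ and have sizes $\eta$ and $h^\beta$. Their first derivatives in $\alpha$ have size $1$.

Write $y_i=y^0+\gamma y^1$, where $y^0$ comes from $w$ and $y^1$ from $\nu$. Put $\varpi(\alpha)=\delta+\mathbb 1\{|\alpha-\alpha_0|\le2\delta\}$. By (A.5), the sizes are as follows.

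| Function | $y^0$ | $y^1$ | $(y^0)'$ | $(y^1)'$ | $y_i''$ |
|---|---|---|---|---|---|
| Size | $\eta\delta$ | $h^\beta\delta$ | $\eta\varpi$ | $h^\beta\varpi$ | $1$ |

Write the solution of $\alpha+y_i(\alpha)=a$ as $\alpha=a+hz$. Since $\eta\delta\le h$ and $1+y_i'\ge1/2$, implicit differentiation shows that all $s$-derivatives of $z$ are bounded. Also,
$$\partial_\gamma p_i=-\frac{(y^1)'-y_i''y^1/(1+y_i')}{(1+y_i')^2}.$$
The chain rule therefore gives, for every $k\ge0$,
$$|\partial_s^k(p_i-1)|\lesssim\eta\varpi(a),\qquad|\partial_\gamma\partial_s^kp_i|\lesssim h^\beta\varpi(a).\tag{A.8}$$

*Step 2: marking auctions.* Let $p_{\xi,\vartheta}$ be the joint density of the rescaled bids $(a_1,\dots,a_i)$ in an auction when $\gamma=1$. Let $p^0_\xi$ be the same density when $\gamma=0$. By (A.8), for a large constant $C$,
$$|p_{\xi,\vartheta}-p_\xi^0|\le E:=Ch^\beta\sum_{k\le i}\varpi(a_k).$$
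Decompose
$$p_{\xi,\vartheta}=(p_\xi^0-2E)+(2E+p_{\xi,\vartheta}-p_\xi^0).$$
Both components are positive. Call an auction *marked* if it is drawn from the second one. The probability of a mark is $2\int E\asymp h^\beta\delta$, which does not depend on $(\xi,\vartheta,x)$. Reveal the marks, which can only increase the total variation distance. Given the marks, only marked auctions depend on $\vartheta$.

Link two marked auctions if their covariates lie in the support of a common $\varphi_j$, and call the connected components *clusters*. Since $\beta\ge2$,
$$L\delta^D\cdot h^\beta\delta=\delta^{\beta^2-2\beta+\beta\varsigma}\le\delta^{\beta\varsigma}.$$
The probability that some cluster has $k_0$ or more members is thus $O(L\delta^{\beta\varsigma(k_0-1)})$. This tends to zero for a large fixed $k_0$. Also, with probability tending to one, the support of every $\varphi_j$ contains $O(L\delta^D)$ auctions. Condition on a design and marks with both properties.

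*Step 3: one cluster at a time.* Fix a cluster and the phases of all other clusters. Let $F(\xi,\vartheta)$ be the density of all bids when this cluster has phase $\vartheta$. Let $\mathbf 1$ be the indicator vector of those $j$ for which the support of $\varphi_j$ contains a member of the cluster. There are $O(1)$ such $j$.

Replacing $\xi$ by $\xi+s\mathbf 1$ raises $\bar\xi$ by exactly $s$ at each member of the cluster. It affects no other marked auction. I claim that, at $s=0$ and for every $k$,
$$\big\|\partial_s^kF(\xi+s\mathbf 1,\vartheta-\Omega s)\big\|_{L^1}\lesssim1.\tag{A.9}$$

The cluster contributes fewer than $k_0$ factors to $F$. By (A.8), the $s$-derivatives of each of them are bounded in $L^1$.

At most $O(L\delta^D)$ unmarked factors vary with $s$, and for them $\bar\xi$ moves at a speed of at most one. These factors are bounded away from zero. By (A.8), their derivatives have squared $L^2$ norm $O(\eta^2\delta)$, and they integrate to zero. Divide a $k$th derivative of their product by the product, and group the terms by the set of differentiated factors. The groups are orthogonal under the product density. The second moment is therefore of order
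$$\sum_{m\le k}(L\delta^D\eta^2\delta)^m\lesssim1 .$$
Leibniz's rule now gives (A.9).

Let $\mathsf q$ be the joint density of the $\xi_j$, and let $P_\vartheta=\int\mathsf q(\xi)F(\xi,\vartheta)\,d\xi$. A change of variables gives
$$P_{\vartheta-\Omega s}=\int\mathsf q(\xi+s\mathbf 1)\,F(\xi+s\mathbf 1,\vartheta-\Omega s)\,d\xi .$$
Differentiating $k$ times at $s=0$ and using (A.9) gives $\|\partial_\vartheta^kP_\vartheta\|_{L^1}\lesssim\Omega^{-k}$.

Since $P_\vartheta$ is $2\pi$-periodic in $\vartheta$, each of its derivatives averages to zero over a period. Integrating $k$ times gives $\|P_0-P_\pi\|_{L^1}\lesssim\Omega^{-k}$. There are at most $L$ clusters, and $\Omega=2\delta^{-\varsigma}$. For $k$ large, switching all the clusters therefore costs $O(L\Omega^{-k})\to0$.

### A.7 Proof of Proposition 1

1. For $y\le\bar y$, we have $\lambda(y)\le\bar u$ and $|\hat\lambda(y)-\lambda(y)|\le M|\psi(\lambda(y))-\hat\psi(\lambda(y))|$. Since $\hat\lambda(t)\ge t$ and $\lambda(t)\ge t$, we also have $\|\hat U-U\|_{[y_0,\bar y]}\le\|\hat\lambda-\lambda\|_{[0,\bar y]}/y_0$. Theorem 1 gives the claim.

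2. Put $t=\ell^{1/(2\beta+D+1)}$. On the fixed interval $J'$, the derivation of (A.3) applies with $D$ in place of $\bar D$. It gives $|\check b_i-b_i|+|\check R_i-R_i|\lesssim t^\beta$. Since $\rho\le t^\beta$, Theorem 1 yields $|\check v-v|\lesssim t^\beta$ there. Both functions have bounded $C^\beta$ norms, so Lemma A.1 gives $|\check v'-v'|\lesssim t^{\beta-1}$. The claim follows because $v'$ is Lipschitz and bounded away from zero.

## B Appendix: Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** Within distance $O(t)$ of the subinterval, $F$ differs from a Taylor polynomial of degree $\beta-1$ by a function whose $j$th derivative is $O(t^{\beta-j})$. That polynomial is $O(\epsilon+t^\beta)$ on the subinterval. Rescale by $t$ and use the equivalence of norms on polynomials of degree $\beta-1$. □

**Proof of Lemma A.2.** Clearly $\delta_0\ll\delta$. The inequality $\delta^{2\beta+2}\le\delta_0^{2\beta+1}$ is equivalent to $\bar D\ge1$, and it implies $\delta^{3\beta-1}\le\varepsilon$. There are two cases for the remaining claims.

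*Case 1: $\beta=2$ or $D>D_S$.* Here $\rho=\delta^{3\beta-2}$, so $\varepsilon\ll\rho$. The bound $\delta^\beta\le h$ reduces to $(\beta-1)(\beta-2)\ge0$. The bound $\ell\le h^{2\beta+1}$ reduces to $(3\beta-2)(2\beta+1)\le\beta N$. This holds because $N\ge10$ when $\beta=2$, and $N\ge6\beta$ otherwise. Item 3 reduces to $\bar D>4\beta-5$, which holds.

*Case 2: $\beta\ge3$ and $D\le D_S$.* Here $N=6\beta-1$ and $h^{2\beta+1}=\ell$. Item 1 follows from $\beta(2\beta+1)\ge N$ and $\beta N\ge(3\beta-2)(2\beta+1)$. The exponent of $\ell$ in $\varepsilon/\rho$ is
$$(\beta-2)\Big[\frac1{6\beta-1}-\frac\beta{6\beta^2+\beta-1}\Big]>0 .$$
Item 3 reduces to $(4\beta-2)(2\beta+1)>\beta(8\beta-1)$, which is $\beta>2$. □

**Proof of Lemma A.3.** For large $L$, the function $\nu$ vanishes unless $|\alpha-\alpha_0|\le2\varrho$. The chain rule bounds the $C^\beta$ norms of $\nu$ and $\zeta$, and their $C^1$ norms tend to zero. This gives conditions 1–3 of Definition 1.

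Let $b_i=c_i(\alpha+y_i)$. Then $b_i+R_i/2=c_0\alpha+w_i+\zeta$, and $R_i=r_i\alpha+o(1)$ uniformly. I check (2) in three cases.

- For $i\ne\underline i$, the function $R_i$ stays below $\mathcal V$. So $\Delta(R_i)=0$ and $b_i+\psi(R_i)=v$.
- For $i=\underline i$ and $\alpha\le\alpha_0+3\varrho$, we have $R_i=R^w$. So $\Delta(R_i)=\nu$ and $b_i+\psi(R_i)=v$.
- For $i=\underline i$ and larger $\alpha$, both $\Delta(R_i)$ and $\nu$ vanish, and the same identity holds.

Equation (2) has only one solution, because the difference of two solutions solves the homogeneous linear equation of Appendix A.1. Hence $b_i$ is the equilibrium bid quantile function.

The choice of $\zeta$ makes $\int_0^1t^{m_i-1}(w_i+\zeta)\,dt=0$, so $y_i$ vanishes near one as well as near zero. This gives the support of the bids. It also gives $R_{\underline i}(1,x_0)=r>\bar u$, which is condition 4 for large $M$. The density formula and (A.5) follow from the definitions. □
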